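\documentclass[final]{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal {#1}}}
\newtheorem{remark}{Remark}[section]

\title{False Minimizers in the Switch Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Switch Point Algorithm of Aghaee and Hager minimizes the cost of a
bang-singular control over the switch points and the initial costate, without
imposing the minimum principle. We ask whether its stationary points satisfy
that principle on the singular arcs. The dynamics are affine in the control.
The trial controls satisfy the strict Legendre--Clebsch condition, jump at each
switch point, begin with a bang arc, and end with one unless the cost is
invariant along the control field. For a scalar control, the generalized costate
at a stationary point is shown to be a Jacobi field in disguise. The switching
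function vanishes on the singular arcs exactly when the control component of
this field is zero. This can fail badly: for a strictly convex linear-quadratic
problem written with two cost states, the algorithm has infinitely many local
minimizers that violate the minimum principle. The defect is removed by
appending a chain of integrators which does not enter the cost. Among admissible
trial trajectories in a compact set with normalized Legendre--Clebsch coefficient
at least $\kappa$, a chain of length $\C{O}(\kappa^{-1/2})$ eliminates all false
stationary points, for every cost and any number of switch points. In the worst
case, no linear space of forcing terms with dimension of smaller order does so.
For several controls with commuting fields that switch one at a time, chains of
length $\C{O}(\kappa^{-1})$ suffice.
\end{abstract}

\section{Introduction}
Consider the control problem
\begin{equation}\label{CP}
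\min C(x(T)) \quad \mbox{subject to} \quad \dot{x} = f(x) + u g(x), \quad
x(0) = x_0, \quad |u(t)| \le 1,
\end{equation}
in which $T$ is fixed, $x(t) \in \mathbb{R}^n$, the control is scalar, and $f$,
$g$, and $C$ are smooth. Each control determines a costate $q$ and a switching
function $\C{S}$ through
\begin{equation}\label{q}
\dot{q} = -qA, \quad q(T) = \nabla C(x(T)), \quad \C{S} = q g(x),
\end{equation}
where $A = f'(x) + u g'(x)$. The minimum principle requires
$u = -\mbox{sign}\, \C{S}$ wherever $\C{S} \ne 0$. Thus $\C{S}$ must vanish on any
interval where $|u| < 1$. Define
\[
b = [f,g], \qquad c = [f,b] + u[g,b], \qquad R = -p[g,b].
\]
If $\dot{p} = -pA$, then the first two derivatives of $pg$ are $pb$ and $pc$.
Under the strict Legendre--Clebsch condition $R > 0$, the equation $pc = 0$ gives
the singular feedback
\begin{equation}\label{phi}
u = p[f,b]/R .
\end{equation}

In the Switch Point Algorithm \cite{AH}, one chooses points
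$0 = s_0 < s_1 < \ldots < s_k < s_{k+1} = T$ and labels each arc $(s_j, s_{j+1})$
as $+1$, $-1$, or singular. The system
\begin{equation}\label{coupled}
\dot{x} = f + ug, \quad \dot{p} = -pA, \quad (x(0), p(0)) = (x_0, p_0),
\end{equation}
is integrated with $u = \pm 1$ on the bang arcs and with (\ref{phi}) on the singular
arcs. The resulting cost $C(s, p_0)$ is minimized by a gradient-based method.
The gradient comes from one backward integration of a generalized costate
$(y_1, y_2)$.

The trial costate $p$ is only a device for generating a control. It need not
equal $q$, and on a singular arc $pg$ is merely an affine function of time.
Moreover, the gradient has $k + n$ components, while $\C{S}$ has to vanish on
entire intervals. It is presumed in \cite{AH}, without proof, that the necessary
conditions hold at a minimizer. Let us call a stationary point {\it false} if
$\C{S} \not\equiv 0$ on some singular arc, and {\it genuine} if $\C{S}$ vanishes
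on all singular arcs and at all switch points. At a genuine point, every equation
in the minimum principle holds. The sign of $\C{S}$ on the bang arcs depends on
a correct choice of the labels and is not studied here. When do false points
occur, can they be local minimizers, and what does it take to eliminate them?

Under the Arc Regularity property of Section~\ref{jacobi}, the answers are the
following.
\smallskip
\begin{enumerate}
\item
Every stationary point is either genuine or false. At a false point, the
generalized costate yields a nonzero Jacobi field whose state component vanishes
at $0$ and $T$ (Theorem~\ref{field}).
\item
Local minimizers can be false. There are infinitely many for a strictly convex
linear-quadratic problem whose two cost terms are accumulated in separate states,
even though the labels are those of the optimal control (Theorem~\ref{many}).
\item
Append to (\ref{CP}) a chain of $\C{O}(\kappa^{-1/2})$ integrators driven by $u$,
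and leave both the cost and the algorithm unchanged. Then no false stationary
point remains among the admissible trial trajectories in a given compact set with
$R \ge \kappa \|p\|_\infty$. On the singular arcs, $|\C{S}|$ is bounded by a
multiple of the square root of the gradient norm (Theorem~\ref{chain}).
\item
The integrators add a polynomial to the numerator of (\ref{phi}). In the worst
case, the order $\kappa^{-1/2}$ cannot be improved by using any other linear space
of functions (Theorem~\ref{lower}).
\end{enumerate}
\smallskip

Let us relate these results to earlier work. Optimization over switch points was
developed for bang-bang controls by Maurer {\it et al.} \cite{Maurer}, and for
singular controls in state feedback form by Vossen \cite{Vossen}. As recounted
in \cite{AH}, Vossen showed that an extremal gives a stationary point of the
finite dimensional problem; our question is the converse. Hager \cite{Hager}
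extends the gradient formulas of \cite{AH} to boundary-value problems.
Costate variables have long been used as optimization parameters in
nonsingular problems; see Dixon and Biggs \cite{Dixon}. When all trial
trajectories are extremals, the gradient is the transversality residual times
$\partial x(T)/\partial p_0$, so conjugate points are the evident source of false
stationary points. That factorization is lost for (\ref{coupled}), whose
trajectories are generally not extremals.

The quadratic form that appears below is due to Goh \cite{Goh}. Second-order
conditions for bang-singular extremals are given in \cite{ABDL, PS}, conjugate
points are used to test optimality in \cite{ABM, AM, BCT}, and local convergence
of a shooting method is proved in \cite{Shoot}. All of this work concerns a
neighborhood of an extremal. Here no extremal is given, and the stationary point
may be far from all of them. The idea of keeping finitely many low modes as
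unknowns, in a number fixed by a bound on the Hessian, is familiar from the
reduction of Amann and Zehnder \cite{AZ}, and our lower bound uses the
Courant--Fischer dimension count. We are not aware of an earlier study of false
stationary points of $C(s, p_0)$.

Section~\ref{jacobi} identifies the generalized costate with a Jacobi field, and
Section~\ref{false} constructs false minimizers. Section~\ref{passive} shows how to
remove them, while Section~\ref{bound} proves the lower bounds.
Section~\ref{several} treats several controls. In Section~\ref{tests}, the three
fixed-time test problems of \cite{AH} are shown to have no regular, admissible
false stationary points.

{\bf Notation and Terminology.}
A prime denotes the Jacobian with respect to $x$, and $[h_1, h_2] = h_2'h_1 - h_1'h_2$.
We write $F = f + ug$, so that $b = [F,g]$ and $c = [F,b]$. In Jacobians and
brackets, $u$ is held fixed. Costates are row vectors. The Hessian of $pF$
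with respect to $x$ is $W$, and $N = pb'$. The Euclidean norm and its matrix
norm are written $|\cdot|$. The norms of $L^1$, $L^2$, and $L^\infty$ on $[0,T]$ are
$\|\cdot\|_1$, $\|\cdot\|$, and $\|\cdot\|_\infty$. A control is admissible if
$|u| \le 1$. There is always at least one singular arc.

\section{The Generalized Costate as a Jacobi Field}
\label{jacobi}
We treat the original algorithm and its modification together. Let $\C{E}$ be a
space of smooth functions on $[0,T]$ with basis $e_1, \ldots, e_d$, and replace
(\ref{phi}) by
\begin{equation}\label{forced}
u = (p[f,b] + e(t))/R, \qquad e = a_1 e_1 + \ldots + a_d e_d .
\end{equation}
Equivalently, $pc + e = 0$ on the singular arcs. The objective is now
$C(s, p_0, a)$, and the algorithm of \cite{AH} is the case $\C{E} = \{0\}$.
Assume that (\ref{coupled}) has a solution on $[0,T]$ with $R > 0$ on the closure
of each singular arc. The objective is then smooth near $(s, p_0, a)$.
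We begin with three computations.
\smallskip

\begin{lemma}\label{brackets}
For any smooth vector field $h$, on each arc,
\begin{equation}\label{hdot}
\frac{d}{dt} h = Ah + [F,h], \qquad
\frac{d}{dt} (ph') = -ph'A + h\tr W + p[F,h]' .
\end{equation}
Moreover, $\dot{R} = -p[g,c]$.
\end{lemma}
\begin{proof}
The first equation is the definition of $[F,h]$. For the second, compare
$\frac{d}{dt}(ph') = -pAh' + ph''(F, \cdot)$ with
\[
p[F,h]' = ph''(F,\cdot) + ph'A - h\tr W - pAh' .
\]
The first equation also gives $\frac{d}{dt}(ph) = p[F,h]$. By the Jacobi identity,
$[F,[g,b]] = [b,b] + [g,c] = [g,c]$, and the formula for $\dot{R}$ follows.
\end{proof}
\smallskip

Put $\eta = y_2\tr$. The generalized Hamiltonian of \cite[Sect.~3]{AH} is
$\C{H} = y_1 F - pF'\eta$, with $u$ replaced by its feedback on each arc. The
generalized costate solves $\dot{y}_1 = -\nabla_x \C{H}$ and
$\dot{y}_2 = -\nabla_p \C{H}$, with $y_1(T) = \nabla C(x(T))$ and $y_2(T) = 0$.
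It is shown there that $\nabla_{p_0} C = y_2(0)$, and that
$\partial C/\partial s_j$ is the value of $\C{H}$ just before $s_j$ minus its value
just after. For a vector field $h$, define $Y_h = y_1 h - ph'\eta$, and let
\[
\theta = Y_g, \qquad
\mu = \left\{ \begin{array}{cl}
\theta/R & \mbox{on singular arcs}, \\ 0 & \mbox{on bang arcs}.
\end{array} \right.
\]

\begin{lemma}\label{grad}
The generalized costate satisfies
\begin{equation}\label{y}
\dot{y}_1 = -y_1 A + \eta\tr W - \mu\, pc', \qquad \dot{\eta} = A\eta - \mu c,
\end{equation}
and the derivatives of the objective are
\begin{equation}\label{gradient}
\frac{\partial C}{\partial s_j} = \big(u(s_j^-) - u(s_j^+)\big)\theta(s_j), \quad
\nabla_{p_0} C = \eta(0)\tr, \quad
\frac{\partial C}{\partial a_i} = \int_0^T \mu e_i \; dt .
\end{equation}
\end{lemma}
\begin{proof}
The expression $y_1F - pF'\eta$ is affine in $u$ with coefficient $\theta$.
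Implicit differentiation of $pc + e = 0$ gives
$R\, du = (dp)\,c + pc'\, dx + de$ on the singular arcs. This yields (\ref{y}) and the
first two derivatives. For the third, regard $a$ as a constant component of the
generalized state. The costate of $a_i$ has derivative $-\mu e_i$ and vanishes at $T$,
and $\partial C/\partial a_i$ is its initial value.
\end{proof}
\smallskip

\begin{lemma}\label{sturm}
For any smooth vector field $h$,
\begin{equation}\label{Ydot}
\dot{Y}_h = Y_{[F,h]} - \mu\, p[h,c].
\end{equation}
On each singular arc,
\begin{equation}\label{SL}
R\dot{\mu} = Y_b \quad \mbox{and} \quad
\frac{d}{dt}(R\dot{\mu}) + p[b,c]\,\mu = Y_c .
\end{equation}
\end{lemma}
\begin{proof}
Differentiate $Y_h$ using (\ref{hdot}) and (\ref{y}). The terms containing $A$ or $W$
cancel, which leaves $Y_{[F,h]} - \mu (pc'h - ph'c)$. Taking $h = g$ and using
Lemma~\ref{brackets}, we obtain $\dot{\theta} = Y_b + \mu\dot{R}$. Since
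$\theta = R\mu$ on a singular arc, $R\dot{\mu} = Y_b$. The last equation is
(\ref{Ydot}) with $h = b$.
\end{proof}
\smallskip

To draw conclusions from stationarity, we need $\mu$ to vanish at both ends of
each singular arc. This is the purpose of the following property.
\smallskip

{\bf Arc Regularity.}
The system (\ref{coupled}) has a solution on $[0,T]$ with $R > 0$ on the closure of
each singular arc, and $u$ has a nonzero jump at each switch point.
The first arc is bang. Either the last arc is bang, or $\nabla C\, g \equiv 0$.
\smallskip

A point $(s, p_0, a)$ with this property is called {\it regular}. The alternative
$\nabla C\, g \equiv 0$ covers an integral cost with an integrand
independent of $u$ and a terminal singular arc.
\smallskip

\begin{theorem}\label{field}
At a regular stationary point, $\mu$ is Lipschitz continuous on $[0,T]$, vanishes
at $0$ and $T$, and is orthogonal to $\C{E}$. The functions
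\[
w = \dot{\mu}, \qquad \xi = -(\eta + \mu b), \qquad \lambda = y_1 + \mu N
\]
solve the Jacobi system
\begin{equation}\label{J}
\dot{\xi} = A\xi - bw, \quad \dot{\lambda} = -\lambda A - \xi\tr W + wN, \quad
\xi(0) = \xi(T) = 0,
\end{equation}
with $w = 0$ on the bang arcs and $Rw = \lambda b + N\xi$ on the singular arcs.
Furthermore,
\begin{equation}\label{Q}
\C{Q}(w) := \int_0^T \big( \xi\tr W \xi - 2wN\xi + Rw^2 \big)\, dt = 0 .
\end{equation}
The point is genuine if $w = 0$ and false otherwise.
\end{theorem}
\smallskip

\begin{remark}
The form $\C{Q}$ is Goh's second variation with the endpoint fixed, formed with
the trial costate $p$. It does not involve $C$. The theorem also shows that the
backward integration already contains a test for a false point:
one checks whether $\theta$ vanishes on the singular arcs.
\end{remark}
\smallskip

\begin{proof}
By (\ref{gradient}) and the jumps in $u$, we have $\theta(s_j) = 0$ for each $j$,
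$\eta(0) = 0$, and $\mu \perp \C{E}$. If the last arc is singular, then
$\theta(T) = \nabla C\, g = 0$. Hence $\mu$ is continuous and piecewise smooth,
$\mu(0) = \mu(T) = 0$, and $\xi(0) = \xi(T) = 0$. With $h = b$, (\ref{hdot}) reads
\[
\dot{b} = Ab + c, \qquad \dot{N} = -NA + b\tr W + pc' .
\]
When these are combined with (\ref{y}), the terms $\mu c$ and $\mu\, pc'$ cancel, and
(\ref{J}) results. Also $\lambda b + N\xi = Y_b$, which equals $Rw$ on the singular arcs
by (\ref{SL}). Consequently, on every arc,
\[
\frac{d}{dt}(\lambda\xi) = -\xi\tr W\xi + wN\xi - w\lambda b
= -\xi\tr W\xi + 2wN\xi - Rw^2 .
\]
Integration over $[0,T]$ gives (\ref{Q}).

If $w = 0$, then $\mu = 0$, and (\ref{y}) gives $\eta = 0$ and $y_1 = q$.
Thus $\C{S} = \theta$, which vanishes on the singular arcs and at the switch
points. Conversely, suppose that $\C{S} = 0$ on the singular arcs. Then
$(y_1, \eta) = (q, 0)$ solves the linear system (\ref{y}), with $\mu = 0$ and with
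the correct terminal values. By uniqueness it is the generalized costate, so $w = 0$.
\end{proof}
\smallskip

\begin{corollary}\label{convex}
If $g$ is constant, then a regular stationary point with $W(t)$ positive semidefinite
on $[0,T]$ is genuine. In particular, every regular stationary point is genuine when
$g$ is constant with $g_n = 0$, the first $n-1$ equations are linear and free of $x_n$,
and $\dot{x}_n = L(x_1, \ldots, x_{n-1})$ with $L$ convex.
\end{corollary}
\begin{proof}
For constant $g$, we have $N = -g\tr W$ and $R = g\tr Wg$. The integrand in (\ref{Q}) is
therefore $(\xi + wg)\tr W (\xi + wg)$. It follows that $W(\xi + wg) = 0$, so
$Rw = -g\tr W\xi$ on the singular arcs. Then $\xi$ solves a homogeneous linear equation
with $\xi(0) = 0$. Hence $\xi = 0$ and $w = 0$. In the special case, $p_n$ is constant,
$W = p_n \nabla^2 L$, and $R > 0$ forces $p_n > 0$.
\end{proof}

\section{False Minimizers}
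\label{false}
In this section $\C{E} = \{0\}$. Consider the following relative of Jacobson's
problem \cite{Jacobson}, with $\beta = 1/4$:
\begin{equation}\label{LQ}
\begin{split}
\min~ & \frac{1}{2}\int_0^2 (x_1^2 + x_2^2)\, dt - \beta x_1(2) \\
\mbox{s.t.}~ & \dot{x}_1 = x_2, \quad \dot{x}_2 = u, \quad
x_1(0) = 1/2, \quad x_2(0) = -1, \quad |u| \le 1 .
\end{split}
\end{equation}
We put it in the form (\ref{CP}) with one state for each term of the integrand:
\[
\dot{x}_3 = x_1^2/2, \quad \dot{x}_4 = x_2^2/2, \quad x_3(0) = x_4(0) = 0, \quad
C = x_3 + x_4 - \beta x_1 .
\]
Then $b = -(1,0,0,x_2)\tr$, $c = (0,0,x_1,-u)\tr$, and $R = p_4$. The components $p_3$
and $p_4$ are constant, and (\ref{phi}) becomes $u = (p_3/p_4)x_1$. Take $u = 1$ on
$(0,s)$ and let $(s,2)$ be singular. The objective depends only on $s$ and $p_3/p_4$.
\smallskip

\begin{theorem}\label{many}
Problem $(\ref{LQ})$ with $\beta = 1/4$ has a unique optimal control, which consists
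of an arc with $u = 1$ followed by a singular arc. With these same labels,
$C(s,p_0)$ has infinitely many false local minimizers with distinct costs.
Each is regular, has $|u| \le 3/4$ on the singular arc, and has a positive definite
Hessian with respect to $(s, p_3/p_4)$.
\end{theorem}
\begin{proof}
On the bang arc, $x_2 = t - 1$ and $x_1 = (t-1)^2/2$. Write $s = 1 + v$, so that
$x_1(s) = v^2/2$ and $x_2(s) = v$. For any control,
\[
\C{S}(2) = 0, \qquad \dot{\C{S}}(2) = \beta - x_2(2), \qquad \ddot{\C{S}} = x_1 - u .
\]
If $p_3/p_4 = 1$, then $x_2(2) = v\cosh(1-v) + \frac{1}{2}v^2\sinh(1-v)$, which equals
$1/4$ for some $v \in (0, 1/4)$. For this $v$, we have $0 < u < 1$ and $\C{S} = 0$ on
$(s,2)$. On $[0,s)$ we have $\ddot{\C{S}} = x_1 - 1 < 0$, and hence $\C{S} < 0$. The minimum
principle holds, and by strict convexity this control is the unique optimum.

Now take $p_3/p_4 = -\omega^2$ and $v = \alpha/\omega$ with $\alpha, \omega > 0$.
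On the singular arc,
\[
x_1 = \rho\,\omega^{-2} \sin(\omega(t-s) + \chi), \quad
\rho = \alpha\sqrt{1 + \alpha^2/4}, \quad \chi = \arctan(\alpha/2),
\]
and $|u| \le \rho$. The phase at $t = 2$ is $\vartheta = \omega - \alpha + \chi$.
Let $C_0$ be the integral cost of the bang arc over $[0,1]$. Integration gives
\begin{eqnarray*}
C - C_0 &=& \frac{v^3}{6} + \frac{v^5}{40}
+ \frac{\rho^2}{4}(\omega^{-2} + \omega^{-4})(1 - v) \\
&& + \frac{\rho^2}{8\omega}(\omega^{-2} - \omega^{-4})(\sin 2\vartheta - \sin 2\chi)
- \frac{\rho}{4\omega^2}\sin\vartheta .
\end{eqnarray*}
For a large integer $l$, use $\rho \in [1/4, 3/4]$ and
$\varphi = \vartheta - 2\pi l \in [0,\pi]$ as coordinates. Both $\alpha$ and $\chi$ are
smooth functions of $\rho$, and $\omega = 2\pi l + \varphi + \alpha - \chi$. Thus the map from
$(\rho,\varphi)$ to $(s, p_3/p_4)$ is a diffeomorphism onto its image. As $l \to \infty$,
both $1/\omega$ and $2\pi l/\omega - 1$ tend to zero in $C^2$ on the rectangle. Therefore
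\[
(2\pi l)^2 (C - C_0) \;\longrightarrow\; \textstyle\frac{1}{4}(\rho^2 - \rho\sin\varphi)
\quad \mbox{in } C^2 .
\]
The limit has a nondegenerate minimum, of value $-1/16$, at
$(\rho,\varphi) = (1/2, \pi/2)$. For every large $l$, the objective then has a nondegenerate
local minimizer nearby, with cost $C_0 - (1 + o(1))/(8\pi l)^2$. It is regular since
$|u| \le 3/4$ on the singular arc and $C$ is independent of $x_2$. It is false since
$\ddot{\C{S}} = (1 + \omega^2)x_1 \not\equiv 0$ there.
\end{proof}
\smallskip

\begin{remark}
By nondegeneracy, any finite number of these minimizers survive small $C^2$
perturbations of $C(x_1, x_3, x_4)$. On the other hand, Corollary~$\ref{convex}$ shows
that no regular stationary point is false if the integrand is accumulated in a single
state, or if $p_3 \ge 0$. Thus the behavior of the algorithm depends on how the
problem is written. In a nonconvex problem, restricting $p_0$ may not help:
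Theorem~$\ref{lower}$ gives a false minimizer for a feedback that is independent of $p$.
\end{remark}

\section{Passive States}
\label{passive}
Append to (\ref{CP}) the chain of integrators
\begin{equation}\label{z}
\dot{z}_1 = u, \quad \dot{z}_2 = z_1, \quad \ldots, \quad \dot{z}_{d+2} = z_{d+1},
\qquad z(0) = 0 .
\end{equation}
These states affect neither $x$ nor the cost, so the optimal controls and $\C{S}$ are
unchanged. Their trial costates satisfy $\dot{\ell}_i = -\ell_{i+1}$ for $i \le d+1$ and
$\dot{\ell}_{d+2} = 0$. The trial switching function is $pg + \ell_1$, and its second
derivative is $pc + \ell_3$, where $\ell_3$ is an arbitrary polynomial of degree less than $d$.
Hence the algorithm of \cite{AH}, applied to the enlarged system, is precisely
(\ref{forced}) with $\C{E}$ the space $\C{P}_d$ of these polynomials.

By Theorem~\ref{field}, $\mu$ is orthogonal to $\C{E}$ at a stationary point. So it must
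oscillate rapidly if $\C{E}$ is large, unless it vanishes. The next lemma limits
its rate of oscillation. Let $\gamma_0$, $\gamma_1$, and $\gamma_2$ be the suprema of $|c|$,
$|pc'|$, and $|p[b,c]|$ over the singular arcs, and define
\[
M = e^{T\|A\|_\infty}, \qquad
\Gamma = \gamma_2 + T\big(2M\gamma_0\gamma_1 + TM^2\gamma_0^2\|W\|_\infty\big).
\]
Below, $\dot{\mu}$ is the derivative taken arc by arc, and $r = y_1 - q$.
\smallskip

\begin{lemma}\label{energy}
At any regular point,
\begin{equation}\label{small}
\|\eta\|_\infty \le M\gamma_0\|\mu\|_1, \qquad
\|r\|_\infty \le M(\gamma_1 + TM\gamma_0\|W\|_\infty)\|\mu\|_1 .
\end{equation}
If $B$ is the sum of the increments of $R\mu\dot{\mu}$ over the singular arcs, then
\begin{equation}\label{reverse}
\int_0^T R\dot{\mu}^2 \, dt \le \Gamma\|\mu\|^2 + B - q(0)\eta(0) .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{q}) and (\ref{y}), $\dot{r} = -rA + \eta\tr W - \mu\,pc'$. Since $r(T)$ and
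$\eta(T)$ vanish, variation of constants gives (\ref{small}). Next,
$\frac{d}{dt}(q\eta) = -\mu\,qc$, so
\begin{equation}\label{cancel}
\int_0^T \mu\, qc \; dt = q(0)\eta(0).
\end{equation}
Multiply the second equation in (\ref{SL}) by $\mu$, integrate by parts on each
singular arc, and substitute $Y_c = qc + rc - pc'\eta$. We obtain
\[
\int_0^T R\dot{\mu}^2 dt = B - q(0)\eta(0) + \int_0^T p[b,c]\,\mu^2 dt
- \int_0^T \mu\,(rc - pc'\eta)\, dt .
\]
The bound (\ref{reverse}) follows from (\ref{small}) and $\|\mu\|_1^2 \le T\|\mu\|^2$.
\end{proof}
\smallskip

The identity (\ref{cancel}) is where the optimization over $p_0$ is used. The term
$qc$ has the size of the cost gradient and is not controlled by $\mu$, but its
contribution disappears when $\nabla_{p_0}C = 0$.

Let $\Lambda$ be the infimum of $\|\dot{\psi}\|/\|\psi\|$ over the nonzero Lipschitz
functions that vanish on the bang arcs and at $T$ and are orthogonal to $\C{E}$.
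\smallskip

\begin{corollary}\label{test}
A regular stationary point is genuine if $\Lambda^2 R_{\min} > \Gamma$, where
$R_{\min}$ is the minimum of $R$ over the singular arcs. For the original algorithm, this
holds if each singular arc is shorter than $\pi\sqrt{R_{\min}/\Gamma}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{field}, $B = 0$, $\eta(0) = 0$, and $\Lambda\|\mu\| \le \|\dot{\mu}\|$.
Then (\ref{reverse}) gives $\Lambda^2 R_{\min}\|\mu\|^2 \le \Gamma\|\mu\|^2$, so $\mu = 0$.
When $\C{E} = \{0\}$, $\pi/\Lambda$ is the length of the longest singular arc.
\end{proof}
\smallskip

Scaling $(p_0, a)$ by a positive number does not change the control, so we may
normalize $\|p\|_\infty \le 1$. For a compact set $\C{K}$, let $\Gamma_0 > 0$ be an upper bound for
$\Gamma$ over all trial trajectories with $x(t) \in \C{K}$, $|u| \le 1$, and
$\|p\|_\infty \le 1$. It depends only on $T$ and on bounds over $\C{K}$ for $f$, $g$, and their
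derivatives of order at most three.
\smallskip

\begin{theorem}\label{chain}
Let $\kappa > 0$, and let $\C{E} = \C{P}_d$, with an orthonormal basis, where
\[
d \ge T\sqrt{\Gamma_0/\kappa} .
\]
Consider the regular points for which $x(t) \in \C{K}$, $|u| \le 1$,
$\|p\|_\infty \le 1$, and $R \ge \kappa$ on the singular arcs. Every stationary point
among them is genuine. More generally, if $\delta$ is the norm of the gradient of
$C(s,p_0,a)$ at such a point, and each jump of $u$ has size at least $\nu > 0$, then
\begin{equation}\label{residual}
|\C{S}(t)| \le K\sqrt{\delta}
\quad \mbox{on the singular arcs and at the switch points.}
\end{equation}
The constant $K$ depends only on $f$, $g$, $C$, $T$, $\C{K}$, $\kappa$, $k$, and $\nu$.
\end{theorem}
\smallskip

\begin{remark}
The required $d$ is independent of the cost, the labels, and the number of switch
points. No approximation is made: every trial control of the original algorithm is
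retained, with $a = 0$, and its genuine stationary points remain stationary since
$\mu = 0$ there. When the last arc is bang, the theorem also covers a terminal
constraint $\Psi(x(T)) = 0$. Indeed, a KKT point with multiplier $\zeta$ is
stationary for the cost $C + \zeta\Psi$.
\end{remark}
\smallskip

\begin{proof}
It suffices to prove (\ref{residual}). All constants in $\C{O}(\cdot)$ depend only on the
listed quantities. Since $\mu = \theta/R$ and $R \ge \kappa$, (\ref{y}) is a linear system
with bounded coefficients. Hence $y_1$, $\eta$, and $\mu$ are $\C{O}(1)$, and so is
$\dot{\mu}$ by (\ref{SL}). As $\C{S} = \C{O}(1)$, we may assume that $\delta \le 1$.

By (\ref{gradient}), $\theta(s_j)$ and $\eta(0)$ are $\C{O}(\delta)$. If the last arc is
singular, then $\theta(T) = 0$. Thus $\mu = \C{O}(\delta)$ at both ends of every singular arc,
and (\ref{reverse}) gives
\begin{equation}\label{one}
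\kappa\|\dot{\mu}\|^2 \le \Gamma_0\|\mu\|^2 + \C{O}(\delta).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\C{P}_d$. The Legendre polynomial of
degree $i$ on $[0,T]$ is an eigenfunction of $-\frac{d}{dt}\, t(T-t)\frac{d}{dt}$ with
eigenvalue $i(i+1)$. Therefore, for Lipschitz $\psi$,
\begin{equation}\label{legendre}
d(d+1)\|\psi - \Pi\psi\|^2 \le \int_0^T t(T-t)\dot{\psi}^2\, dt
\le \frac{T^2}{4}\|\dot{\psi}\|^2 .
\end{equation}
Let $\mu_1$ be the step function that vanishes at $0$ and has the same jumps as $\mu$.
Then $\|\mu_1\|_\infty = \C{O}(\delta)$, and $\mu - \mu_1$ is Lipschitz with derivative
$\dot{\mu}$. Also $\|\Pi\mu\| \le \delta$ by (\ref{gradient}). Applying (\ref{legendre}) to
$\mu - \mu_1$, we obtain
\[
\|\mu\| \le \frac{T}{2d}\|\dot{\mu}\| + \C{O}(\delta) .
\]
By the choice of $d$,
$\Gamma_0\|\mu\|^2 \le \frac{\kappa}{2}\|\dot{\mu}\|^2 + \C{O}(\delta^2)$. Now
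(\ref{one}) yields $\|\dot{\mu}\|^2 = \C{O}(\delta)$, and so
$\|\mu\|_\infty = \C{O}(\sqrt{\delta})$. Finally, by (\ref{small}),
\[
\C{S} = \theta - rg + pg'\eta = \theta + \C{O}(\sqrt{\delta}).
\]
Since $\theta = R\mu$ on the singular arcs and $\theta(s_j) = \C{O}(\delta)$, this
proves (\ref{residual}).
\end{proof}

\section{Lower Bounds}
\label{bound}
Could a better choice of $\C{E}$ succeed with far fewer parameters? Keep the
dynamics for $x_1$ and $x_2$, the initial state, and the labels of
Section~\ref{false}, and take
\begin{equation}\label{osc}
\dot{x}_3 = \textstyle\frac{1}{2}(\omega^{-2}x_2^2 - x_1^2), \quad x_3(0) = 0, \quad
C = x_3 - \beta x_1, \quad T = 2 .
\end{equation}
For $\omega \ge \pi$, the vector fields and their derivatives are bounded on
$\C{K} = [-1,1]^3$ uniformly in $\omega$. One constant $\Gamma_0$ therefore serves for the whole family.
\smallskip

\begin{theorem}\label{lower}
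Let $\C{E}$ be any space of smooth functions on $[0,2]$ of dimension $d$. There exist
$\omega \in [\pi, (d+1)\pi]$ and $\beta$ for which $(\ref{osc})$ has a false regular
stationary point with $x(t) \in \C{K}$, $\|p\|_\infty \le 3$, and with $|u| < 1$ and
$R = \omega^{-2}$ on the singular arc. If $d = 0$, one can take $\omega = \pi$ and
any $\beta < 0$. In that case the objective is independent of $p_0$, and the point is a
nondegenerate local minimizer with respect to $s$.
\end{theorem}
\smallskip

\begin{remark}
It follows that, to exclude false stationary points with $R \ge \kappa\|p\|_\infty$
throughout this family, any space $\C{E}$ must satisfy $d + 1 > 1/(\pi\sqrt{3\kappa})$.
Thus the order in Theorem~$\ref{chain}$ is optimal. Moreover, at the points constructed
below, $\Lambda^2R_{\min} = 1$ and $\Gamma = 1 + \C{O}(\epsilon)$ for arbitrarily small
$\epsilon$. So $\Gamma$ cannot be replaced by a smaller multiple of itself in
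Corollary~$\ref{test}$.
\end{remark}
\smallskip

\begin{proof}
Take $p_0 = (0,0,1)$. Then $p_3 \equiv 1$, and
\[
b = -(1, 0, \omega^{-2}x_2)\tr, \quad c = (0, 0, -x_1 - \omega^{-2}u)\tr, \quad
R = \omega^{-2}, \quad p[b,c] = 1 .
\]
On the singular arc, $u = \omega^2(e - x_1)$ and $c = (0,0,-e)\tr$. By (\ref{y}),
$\eta_1 = \eta_2 = 0$, $\dot{\eta}_3 = \mu e$, and the third component of $y_1$ is 1.
Hence $Y_c = -e$, and (\ref{SL}) gives
\begin{equation}\label{model}
\omega^{-2}\ddot{\mu} + \mu = -e, \quad \mu(2) = 0, \quad
\omega^{-2}\dot{\mu}(2) = \beta - \omega^{-2}x_2(2) .
\end{equation}

Let $\psi$ minimize $\int_1^2 \dot{\psi}^2 dt/\int_1^2 \psi^2 dt$ over the nonzero
functions in $H^1_0(1,2)$ that are orthogonal to $\C{E}$ on $(1,2)$. Choose $\omega$ so that
the minimum is $\omega^2$. The span of $\sin j\pi(t-1)$, $1 \le j \le d+1$, contains a
nonzero function orthogonal to $\C{E}$, so $\pi \le \omega \le (d+1)\pi$. The
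Euler--Lagrange equation is $\omega^{-2}\ddot{\psi} + \psi = -e_*$ for some $e_* \in \C{E}$.

Take $s = 1$, $e = \epsilon e_*$ with $\epsilon > 0$, and
$\beta = \omega^{-2}(x_2(2) + \epsilon\dot{\psi}(2))$. Since $x_1(1) = x_2(1) = 0$, the functions
$x_1$, $x_2$, and $u$ are $\C{O}(\epsilon)$ on $(1,2)$. For small $\epsilon$, the point is regular,
$x(t) \in \C{K}$, $|x_1| \le 1/2$, and $|u| < 1$ on $(1,2)$. The equations $\dot{p}_1 = x_1$ and
$\dot{p}_2 = -p_1 - \omega^{-2}x_2$ then give $\|p\|_\infty \le 3$. By (\ref{model}),
$\mu = \epsilon\psi$ on $(1,2)$. Thus $\theta(1) = 0$, $\mu \perp \C{E}$, and
$\eta_3(0) = -\int_1^2 \mu e\, dt = 0$. The point is stationary by (\ref{gradient}), and it
is false because $\mu \ne 0$.

If $d = 0$, then $\omega = \pi$, $\psi = \sin\pi(t-1)$, and $e_* = 0$. Here $\epsilon > 0$ is
arbitrary and $\beta = -\epsilon/\pi$. The feedback $u = -\pi^2x_1$ does not involve $p$, and
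along it $\dot{x}_3 = \frac{1}{2}\pi^{-2}\frac{d}{dt}(x_1x_2)$. For $s = 1 + v$,
\[
x_1(2) = \frac{v}{\pi}\sin\pi v - \frac{v^2}{2}\cos\pi v = \frac{v^2}{2} + \C{O}(v^3),
\qquad x_2(2) = \C{O}(v).
\]
Consequently, $C(1+v) = C(1) - \beta v^2/2 + \C{O}(v^3)$.
\end{proof}
\smallskip

For $d > 0$, the points in Theorem~\ref{lower} need not be minimizers, and the problem
is not convex. For the sine functions, which maximize $\Lambda$ on $(1,2)$, the same
order is needed even for local minimizers of a convex problem.
\smallskip

\begin{theorem}\label{sines}
Let $\C{E}$ be spanned by $\sin j\pi(t-1)$, $1 \le j \le d$. For all sufficiently small
$\beta > 0$, the objective for $(\ref{LQ})$, in the four-state form of Section~$\ref{false}$,
has a false local minimizer. It is regular, has $|u| < 1$ on the singular arc, and
satisfies $p_3/p_4 = -\omega^2$ with $(d+1)\pi < \omega < (d+2)\pi$.
\end{theorem}
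\begin{proof}
Normalize $p_4 = 1$, so that $u = e - \omega^2x_1$ on the singular arc. Put
$s = 1 + \beta\alpha$ and $e = \beta\bar{e}$. As $\beta \to 0$, uniformly for bounded
$(\omega,\alpha,\bar{e})$,
\[
\beta^{-2}(C - C_0) \;\longrightarrow\;
G := \frac{1}{2}\int_1^2 (\zeta^2 + \dot{\zeta}^2)\, dt - \zeta(2),
\]
where $\ddot{\zeta} + \omega^2\zeta = \bar{e}$, $\zeta(1) = 0$, and
$\dot{\zeta}(1) = \alpha$. For $\omega \in [(d+1)\pi, (d+2)\pi]$, the linear map
$(\alpha,\bar{e}) \mapsto \zeta$ is a bijection onto the span of $\C{E}$ and
$\sin\omega(t-1)$. At the ends of this interval, $\zeta(2) = 0$ and $G \ge 0$. In between,
$G$ is negative for suitable multiples of $\sin\omega(t-1)$. Also $G \ge 0$ when
$|(\alpha,\bar{e})|$ is large, uniformly in $\omega$. So there is a compact cylinder on which
$G$ takes a negative value, while $G \ge 0$ on its boundary. For small $\beta$, the minimum of
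$C$ over the cylinder is less than $C_0$ and is attained in the interior. There
$u = \C{O}(\beta)$ on the singular arc.

If this minimizer were genuine, then $u = x_1$ on the singular arc. This would mean that
$\ddot{x}_1 = x_1$ and $(1 + \omega^2)x_1 = e$. No nonzero element of $\C{E}$ solves
$\ddot{e} = e$ on an interval. Hence $x_1 \equiv 0$ on the arc, $s = 1$, and $C = C_0$,
a contradiction.
\end{proof}

\section{Several Controls}
\label{several}
Now let $F = f + u_1g_1 + \ldots + u_mg_m$, where $|u_i| \le 1$ and $[g_i,g_l] = 0$.
Define
\[
\C{S}_i = qg_i, \quad b_i = [F,g_i], \quad c_i = [F,b_i], \quad
R_{il} = -p[g_i,b_l], \quad \Omega_{il} = p[b_i,b_l].
\]
Since the $g_i$ commute, $b_i$ is independent of $u$, and the Jacobi identity shows that
$R$ is symmetric. On each arc, every control has a label. If $I$ is the set of singular indices,
then $u_I$ is determined by $pc_i + e^i(t) = 0$, $i \in I$, where each $e^i \in \C{P}_d$ is a
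parameter. This corresponds to one chain (\ref{z}) for each control.

Arc Regularity takes the following form. The submatrix $R_{II}$ is positive definite on each
closed arc. At each switch point exactly one control changes its label, and that control
has a nonzero jump. All controls are bang on the first arc, and $\nabla C\, g_i \equiv 0$ for
each $i$ that is singular on the last arc.
\smallskip

\begin{theorem}\label{multi}
For each compact set $\C{K}$ there is a constant $\Gamma_1$, depending only on $f$, the $g_i$,
$T$, and $\C{K}$, with the following property. Consider a regular stationary point with
$x(t) \in \C{K}$, $|u_i| \le 1$, $\|p\|_\infty \le 1$, and with all eigenvalues of $R_{II}$ at
least $\kappa \in (0,1]$. If $d \ge \Gamma_1/\kappa$, then each $\C{S}_i$ vanishes wherever
$u_i$ is singular or changes its label. If at most one control is singular at a time, then
$d \ge \Gamma_1/\sqrt{\kappa}$ suffices.
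\end{theorem}
\begin{proof}
Let $\theta_i = Y_{g_i}$. Define $\mu \in \mathbb{R}^m$ by $\mu_I = R_{II}^{-1}\theta_I$, with
the other components zero. The proofs of (\ref{y}), (\ref{Ydot}), and (\ref{cancel}) are
unchanged when $\mu c$ is read as $\sum_l \mu_lc_l$. Stationarity means that $\eta(0) = 0$, that
each $\mu_i \perp \C{P}_d$, and that $\theta\tr\Delta u = 0$ at each switch point, where
$\Delta u$ is the jump in the control.

We first show that $\mu$ is continuous. Suppose that $u_l$ changes its label at $s_j$, and let
$J$ be the set of indices that are singular on both sides. The jump $\Delta u$ is supported
on $J \cup \{l\}$. Since $pc_i + e^i = 0$ on both sides for $i \in J$, we have
$(R\Delta u)_J = 0$. Let $\hat{\mu}$ be supported on $J$ with $(R\hat{\mu})_J = \theta_J$ at $s_j$.
This is the limit of $\mu$ from any side on which $u_l$ is bang. By the symmetry of $R$,
\[
0 = \theta\tr\Delta u = (\theta - R\hat{\mu})\tr\Delta u
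= (\theta - R\hat{\mu})_l \, \Delta u_l .
\]
Hence $(R\hat{\mu})_l = \theta_l$, so $\hat{\mu}$ is also the limit from a side on which $u_l$ is
singular. Thus $\mu$ is Lipschitz continuous, and $\mu(0) = \mu(T) = 0$ by Arc Regularity.

The Jacobi identity now gives $\dot{R}_{il} = -\Omega_{il} - p[g_i,c_l]$. By (\ref{Ydot}),
$\dot{\theta}_i = Y_{b_i} + (\dot{R}\mu + \Omega\mu)_i$. Therefore
\[
(R\dot{\mu})_i = Y_{b_i} + (\Omega\mu)_i, \qquad i \in I .
\]
Multiply by $\dot{\mu}_i$ and sum over $i$. Integrate the terms $\dot{\mu}_iY_{b_i}$ by parts on
$[0,T]$, using (\ref{Ydot}), to obtain
\[
\int_0^T \dot{\mu}\tr R\dot{\mu}\, dt = \int_0^T \Big( \dot{\mu}\tr\Omega\mu
+ \sum_{i,l} p[b_i,c_l]\mu_i\mu_l - \sum_i \mu_iY_{c_i} \Big) dt .
\]
As in Lemma~\ref{energy}, the part $qc_i$ of $Y_{c_i}$ contributes $q(0)\eta(0) = 0$, while
$r$ and $\eta$ are $\C{O}(\|\mu\|_1)$. Hence
\[
\kappa\|\dot{\mu}\|^2 \le \Gamma'\|\mu\|^2 + \Gamma''\|\mu\|\,\|\dot{\mu}\|,
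\]
where $\Gamma'$ and $\Gamma''$ depend only on the vector fields, $T$, and $\C{K}$. Since $\Omega$ is
skew-symmetric, we can take $\Gamma'' = 0$ if at most one control is singular at a time.
By (\ref{legendre}), $\|\mu\| \le (T/2d)\|\dot{\mu}\|$. In either case $\mu = 0$ once $\Gamma_1$
is large enough. Then $\theta_i = \C{S}_i$, and the conclusion follows from $\theta_I = 0$ and
$\theta_l(s_j) = (R\hat{\mu})_l = 0$.
\end{proof}

\section{Test Problems}
\label{tests}
We return to a scalar control and $\C{E} = \{0\}$, and examine the three fixed-time
problems solved in \cite{AH}. The results of Section~\ref{jacobi} do not depend on the
numerical values of the control bounds.

\subsection{Catalyst mixing problem}
This is the problem for which \cite{AH} optimizes over $p_0$. The dynamics are
\[
\dot{x}_1 = -uD, \quad \dot{x}_2 = uD - (1-u)k_3x_2, \quad D = k_1x_1 - k_2x_2,
\]
with positive constants $k_i$, $x(0) = (1,0)\tr$, and $0 \le u \le 1$. The arcs are bang,
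singular, and bang. We show that every regular stationary point with an admissible
control is genuine.

The pair $(D, x_2)$ solves a linear system with nonnegative off-diagonal
coefficients. Hence $D > 0$, $x_2 \ge 0$, and $x_1 > 0$. It follows that
$\det(x,g) = (x_1 + x_2)D + k_3x_1x_2 > 0$, and we may write $\xi = \zeta_1g + \zeta_2x$.
Since the fields are linear, $\dot{x} = Ax$, and (\ref{J}) becomes
\begin{equation}\label{zeta}
\dot{\zeta}_1g + \dot{\zeta}_2x = -(w + \zeta_1)b .
\end{equation}
Linearity also gives $W = 0$, $g'x = g$, and $b'x = b$, so that
\[
N\xi = \zeta_1(pg'b - R) + \zeta_2\,pb, \qquad \frac{d}{dt}(pg'g) = 2pg'b - R, \qquad
\frac{d}{dt}(px) = 0 .
\]
Let $Z = \zeta_1^2\,pg'g + 2\zeta_1\zeta_2\,pg + \zeta_2^2\,px$. By (\ref{zeta}),
$\dot{Z} = -2w\zeta_1\,pg'b - 2w\zeta_2\,pb - R\zeta_1^2$. Therefore
\[
Rw^2 - 2wN\xi = R(w + \zeta_1)^2 + \dot{Z} .
\]
On both bang arcs $\xi = 0$, so (\ref{Q}) reduces to
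$\int_{s_1}^{s_2} R(w + \zeta_1)^2 dt = 0$. Thus $w + \zeta_1 = 0$. Then $\zeta = 0$ by
(\ref{zeta}), and $w = 0$.

\subsection{Jacobson's and Bressan's problems}
Both have linear dynamics and a single convex integrand, and in both (\ref{phi}) is the
state feedback used in \cite{AH}. By Corollary~\ref{convex}, all regular stationary points are
genuine. In Jacobson's problem, this forces $x_2(5) = 0$, which is the equation
\[
1 - s^2/2 = e^{2s-10}(-1 + 2s - s^2/2)
\]
for the optimal switch point. A second zero of the derivative is reported in \cite{AH}
on $[1.45, 1.46]$, where the feedback reaches the control bound at the final time.
The two sides of the equation have opposite signs on that interval. So this zero is not
a stationary point of the objective generated by the unsaturated feedback $u = x_1$.

\section{Conclusions}
A local minimizer found by the Switch Point Algorithm can violate the minimum principle on
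a singular arc, even for a strictly convex problem with the correct labels. Under Arc
Regularity, this happens exactly when the generalized costate carries a Jacobi field with
nonzero control component, which can be detected during the gradient computation.
For admissible trial trajectories in a compact set with $R \ge \kappa\|p\|_\infty$,
a chain of $\C{O}(\kappa^{-1/2})$ passive integrators removes all false stationary points
without changing the algorithm. This order is optimal in the worst case among linear spaces
of forcing terms. We have not determined whether the order $\kappa^{-1}$ is optimal when two
controls are singular together. Singular arcs of higher order, noncommuting control fields,
and feedbacks that agree with (\ref{phi}) only along extremals are not covered.

\end{document}
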